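\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\F}{\mathbb F}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\EB}{\textup{\textsc{ExactBasis}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Factored MDPs with an exact basis]{Factored MDPs with an Exact Basis Take Quasi-Polynomial Time at Every Fixed Discount, Assuming Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Factored value iteration (FVI) is a fast approximate method for factored Markov
decision processes (fMDPs), but its error bound need not vanish when the basis
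functions represent the optimal value function exactly. We determine the cost of
removing this defect. Fix a rational discount factor $0<\gamma<1$, and let $L$ be
the length of the input, with the fMDP and the basis given by tables. A variant
of FVI with lookahead approximates any exactly representable optimal value
function in time $L^{O(\log L/\log(1/\gamma))}$. We prove that, under the
randomized exponential time hypothesis, no algorithm improves this exponent by
more than a constant factor independent of $\gamma$. The hard instances have
binary variables, scopes of logarithmic size, a growing number of actions, and
parent sets that depend on the action. Under the same hypothesis we treat two
restricted classes with growing variable domains. For $m$ variables, bounded
scopes and pairwise basis functions, the optimal exponent of $L$ has order
$\log m$. If every variable is its own only parent, time
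$L^{o(\log L/\log\log L)}$ is impossible.
\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (fMDP) describes an exponentially large
control problem by a list of small tables \cite{BDG00,GKPV03}. Its optimal value
function $\bv^*$ is usually approximated by a linear combination $H\bw$ of basis
functions, each depending on few state variables. Linear programming recovers
$\bv^*$ whenever it is such a combination. The cost, however, is exponential in
an induced width, which can be large even when all the tables are small
\cite{GKPV03}.

The factored value iteration (FVI) of Szita and L\H{o}rincz \cite{SL08} avoids
this cost by combining sampling with a projection $\mathcal G$ that does not
expand the max-norm. Its error is bounded in terms of
$\maxnorm{H\mathcal G\bv^*-\bv^*}$. One would prefer a bound in terms of the
best error that the basis allows,
\[
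  \Delta:=\min_{\bw}\maxnorm{H\bw-\bv^*}.
\]
Any bound proportional to $\Delta$ forces the algorithm to succeed when the basis
is \emph{exact}, that is, when $\Delta=0$. The known hardness results for exact
bases \cite{KLLM22,KLLMSW23,WSG22} do not exclude this. They concern unstructured
features and a horizon that grows with the input, whereas an fMDP is given
explicitly and its discount factor is typically a constant.

In this paper we find the price of such a bound for every fixed rational discount
factor $0<\gamma<1$. Assuming the randomized exponential time hypothesis (rETH),
the optimal running time on inputs of length $L$ is
\[
  L^{\Theta(\log L/\log(1/\gamma))},
\]
with implied constants that do not depend on $\gamma$. The upper bound adds
lookahead to FVI and combines known ideas. Our main contribution is the lower
bound, which applies to all algorithms. It uses binary variables, scopes of size
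$O(\log L)$, polynomially many actions, and a separate dynamic Bayesian network
for each action. We also rule out polynomial time, under rETH and with growing
variable domains, when all scopes are bounded and when the variables evolve
without interacting.

The obstacle to such a lower bound is that the basis must be exact on the whole
product of the variable domains. This product includes every corrupted version
of the states that a reduction intends to use. We store a partial assignment to
a formula as a codeword, and make the value of a state a high power of its
agreement with the correct codeword. Where the agreement is noticeable, local
list decoding evaluates this power exactly. Elsewhere the power is the maximum
of its tangents, and their slopes are small enough to pay for a fresh start.

Section~\ref{s:fvi} describes the model and the algorithm with lookahead.
Section~\ref{s:lower} contains the lower bounds. Earlier work is discussed in
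Section~\ref{s:related}, and Section~\ref{s:conc} concludes. The remaining proofs
are in the appendix. Logarithms are to base two, and $[E]$ is $1$ if the statement
$E$ is true and $0$ otherwise.

\section{Approximate value iteration in factored MDPs}\label{s:fvi}

\subsection{Factored Markov decision processes}

The state space is $X_1\times\dots\times X_m$, where each $X_i$ is finite and has
at least two elements. There is a finite action set $A$ and a starting state
$\bx_s$. A function has \emph{scope} $Z\subseteq\{1,\dots,m\}$ if it depends only
on the variables $\bx[Z]$. For each action $a$, the reward $R(\cdot,a)$ is a sum
of functions with given scopes, and
\[
  P(\bx'\mid\bx,a)=\prod_{i=1}^m P_i\bigl(\bx'[i]\bigm|\bx[\Gamma_i^a],a\bigr).
\]
As in \cite{BDG00,GKPV03}, the parent sets $\Gamma_i^a$ may depend on the action.
The notation of \cite{SL08} uses the same parent sets for all actions, although
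FVI treats each action separately and does not need this.
Theorem~\ref{thm:decoupled} covers that narrower model.

Write $P^aV(\bx)=\sum_{\bx'}P(\bx'\mid\bx,a)V(\bx')$. The optimal value function
$\bv^*$ is the unique fixed point of the Bellman operator
\[
  \mathcal TV(\bx)=\max_{a\in A}\bigl(R(\bx,a)+\gamma P^aV(\bx)\bigr).
\]
We are also given basis functions $h_1,\dots,h_K$ with scopes $C_1,\dots,C_K$,
and we write $H\bw=\sum_jw_jh_j$. All reward terms, transition factors and basis
functions are listed as full tables of rational numbers. The length of the input
in bits is $L$; in particular, $|A|\le L$. Throughout, $\gamma\in(0,1)$ is a fixed
rational number, and the meaning of ``sufficiently large'' may depend on $\gamma$.

\subsection{Projections}

FVI is a sampled form of the iteration $\bw_{t+1}=\mathcal G\mathcal TH\bw_t$. If
$H\mathcal G$ is a max-norm non-expansion, this iteration converges, and its limit
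$\bw^*$ satisfies \cite{SL08}
\[
  \maxnorm{H\bw^*-\bv^*}\le\frac{1}{1-\gamma}\maxnorm{H\mathcal G\bv^*-\bv^*}.
\]
The right side can be positive when $\Delta=0$, because $H\mathcal G$ need not
fix the span of the basis. For example, if $H=(1,2)^T$, the least-squares
projection has norm $6/5$, and rescaling it to norm one shrinks the
span.\footnote{The $L_1$-projection fixes the span, and \cite{SL08} states that it
is a non-expansion. This fails in general: for $H=(1,1,1,2)^T$ it maps
$(1,1,1,1)^T$ to $(1,1,1,2)^T$.}

We use instead a projection that fixes the span and may have a large norm. Let
$\mathcal E$ be the space of all sums of functions with scopes $C_1,\dots,C_K$,
and let $\mathcal S$ be the family of all subsets of these scopes. Fix a reference
state. Let $\bx^T$ be the state that equals $\bx$ on $T$ and equals the reference
state elsewhere. The usual inclusion--exclusion interpolation is
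\[
  \mathcal If(\bx):=\sum_{S\in\mathcal S}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\bx^T).
\]
We call the states $\bx^T$ with $T\in\mathcal S$ \emph{nodes}, and we put
$\Lambda:=\sum_{S\in\mathcal S}2^{|S|}$.

\begin{lemma}\label{lem:interp}
The operator $\mathcal I$ is a projection onto $\mathcal E$. There are at most $L$
nodes, and $\maxnorm{\mathcal If}$ is at most $\Lambda$ times the largest value of
$|f|$ at a node. Moreover, $\Lambda\le L^2$, and $\Lambda\le(2m+1)^z$ if all
$|C_j|\le z$.
\end{lemma}

\begin{proof}
The term for $S$ has scope $S$, so $\mathcal If\in\mathcal E$. Suppose that $f$
has scope $C_j$. If $S\not\subseteq C_j$, the summands of the inner sum cancel in
pairs. The terms with $S\subseteq C_j$ add up to $f$ by M\"obius inversion. Thus
$\mathcal I$ fixes $\mathcal E$.

Every node equals the reference state outside some $C_j$, so it corresponds to an
entry in the table of $h_j$. The norm bound follows by counting summands. Finally,
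$\Lambda\le\sum_j3^{|C_j|}\le(\sum_j2^{|C_j|})^2\le L^2$, and
$\Lambda\le\sum_{i\le z}(2m)^i\le(2m+1)^z$.
\end{proof}

\subsection{Value iteration with lookahead}

The expansion by $\Lambda$ is outweighed if we apply
\[
  D:=\left\lceil\frac{\log(4\Lambda)}{\log(1/\gamma)}\right\rceil
\]
Bellman backups between projections; compare \cite{CSM23,WLLS21}.
Algorithm~\ref{alg} carries out these backups by sparse sampling \cite{KMN02}. It
estimates the current error $\bv^*-V_t$, so the sampling noise decreases together
with that error.

\begin{algorithm}[ht]
\caption{Factored value iteration with lookahead.}\label{alg}
\begin{algorithmic}
\STATE $V_0:=0$, $N:=L^6$
\FOR{$t=0,\dots,3L-1$}
  \STATE let $R_t(\bx,a):=R(\bx,a)+\gamma P^aV_t(\bx)-V_t(\bx)$
  \STATE evaluate $U_D$ at every node by the recursion $U_0:=0$,
  \STATE \qquad $U_j(\bx):=\max_a\bigl(R_t(\bx,a)+\frac{\gamma}{N}\sum_{i=1}^NU_{j-1}(\bx_{a,i})\bigr)$,
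  \STATE \qquad where each call draws fresh samples $\bx_{a,i}\sim P(\cdot\mid\bx,a)$
  \STATE $V_{t+1}:=V_t+\mathcal IU_D$
\ENDFOR
\RETURN $V_{3L}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the input include an accuracy $\epsilon>0$ written in binary, and let its
length $L$ be sufficiently large. Algorithm~\ref{alg} runs in time $L^{7D+O(1)}$.
With probability at least $2/3$ it returns $V\in\mathcal E$ with
\[
  \maxnorm{V-\bv^*}\le4\Lambda\Delta+\epsilon.
\]
The exponent is $O(\log L/\log(1/\gamma))$. If the basis functions have scopes of
size at most $z$, it is also $O(1+z\log(2m+1)/\log(1/\gamma))$. The implied
constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. If $\Delta=0$ and weights for the given
basis are wanted, choose $\bw$ to minimize the largest value of $|H\bw-V|$ at the
nodes. This is a linear program of polynomial size, and Lemma~\ref{lem:interp}
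gives $\maxnorm{H\bw-\bv^*}\le2\Lambda\epsilon$.

\section{Lower bounds for exact bases}\label{s:lower}

\subsection{The main result}

Our lower bounds hold already for the following decision problem.

\begin{definition}
An instance of $\EB(\gamma)$ is an fMDP with discount factor $\gamma$ together
with a basis. It is promised that $\Delta=0$, that $|R(\bx,a)|\le L$ for all $\bx$
and $a$, and that $\bv^*(\bx_s)\in\{0,1\}$. An algorithm solves the problem if it
outputs $\bv^*(\bx_s)$ with probability at least $2/3$.
\end{definition}

The hypothesis rETH \cite{DHMTW14} states that, for some $c>0$, no bounded-error
randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.
Calabro, Impagliazzo, Kabanets and Paturi \cite{CIKP08} proved that if 3-CNF
formulas with at most one solution can be decided in randomized time
$O(2^{c\nu})$ for every $c>0$, then so can all 3-CNF formulas. Since a proposed
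solution can be checked, rETH has the following consequence.
\begin{itemize}
\item[(U)] There is $c_0>0$ such that no randomized algorithm finds the solution
of every uniquely satisfiable 3-CNF formula on $\nu$ variables in time
$O(2^{c_0\nu})$ with probability at least $2/3$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume rETH. There is $c>0$ such that, for every rational $\gamma\in(0,1)$, no
algorithm solves $\EB(\gamma)$ in time
\[
  O\bigl(L^{c\log L/\log(1/\gamma)}\bigr).
\]
This holds even if all variables are binary and all scopes and parent sets
$\Gamma_i^a$ have size $O(\log L)$.
\end{theorem}

Taking $\epsilon=1/3$ and $\Delta=0$ gives the limit on improving the guarantee of
FVI.

\begin{corollary}
Assume rETH and fix a rational $\gamma\in(0,1)$. No algorithm running in time
polynomial in $L$ and $1/\epsilon$ returns, on every input and with probability at
least $2/3$, weights with $\maxnorm{H\bw-\bv^*}\le\Xi\Delta+\epsilon$. Here $\Xi$
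may be any finite number, even one that depends on the input.
\end{corollary}

Theorem~\ref{thm:main} also applies, with a smaller $c$, to computing the actions
of a policy that is $1/4$-optimal at $\bx_s$. Indeed, since $|R|\le L$,
polynomially many simulated steps of that policy determine $\bv^*(\bx_s)$.

\subsection{Guarded actions}

In our constructions the rewards have the form
\begin{equation}\label{e:guard}
  R(\bx,a)=r_a-2W\Phi_a(\bx).
\end{equation}
Here $W>0$ is a number, and the \emph{base reward} $r_a\le W$ does not depend on
the state. The \emph{guard} $\Phi_a$ is a sum of local-scope functions, and its
values are nonnegative integers. We say that $a$ is \emph{enabled} at $\bx$ if
$\Phi_a(\bx)=0$. A guard can impose a list of local conditions by counting those
that fail.

\begin{lemma}\label{lem:guard}
Let the rewards have the form \eqref{e:guard}, and let $0\le V\le W$. Put
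$Q_a=r_a+\gamma P^aV$. Suppose that at every state $\bx$ we have
$Q_a(\bx)\le V(\bx)$ for all enabled actions, with equality for at least one of
them. Then $\bv^*=V$.
\end{lemma}

\begin{proof}
If $a$ is not enabled at $\bx$, then
$R(\bx,a)+\gamma P^aV(\bx)\le W-2W+\gamma W\le0\le V(\bx)$. Hence $\mathcal TV=V$.
\end{proof}

\subsection{A locally decodable encoding}

Let $k$ be a sufficiently large integer. Let $q$ be the power of two with
$k^{1/10}\le q<2k^{1/10}$, and let $\F$ be the field of order $q$. Put
\[
  J=\left\lfloor\frac{k}{20\log(1/\gamma)}\right\rfloor,\qquad
  \Omega=\F^{150},\qquad \ell=|\Omega|,\qquad \tau=q^{-1/8}.
\]
A \emph{word} is an element $y=(y_\alpha)_{\alpha\in\Omega}$ of $\F^\Omega$.

Fix $B\subseteq\F$ with $|B|=\lceil k^{1/50}\rceil$, and order the points of the
grid $B^{150}$. There are at least $k^3\ge Jk$ of them. For $u\in\{0,1\}^{Jk}$,
consider the polynomial of degree less than $|B|$ in each variable whose values on
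the grid are the bits of $u$ followed by zeros. Its table of values on $\Omega$ is
the \emph{codeword} $\Enc(u)$. The map $\Enc$ is additive modulo two. Codewords
have total degree at most $d:=150|B|\le q^{1/4}$, so distinct codewords agree on a
fraction at most $d/q\le1/2$ of the positions.

The next lemma is a form of the local list decoder of Sudan, Trevisan and Vadhan
\cite{STV01}. Appendix~\ref{app:code} gives a proof for our parameters.

\begin{lemma}\label{lem:code}
There is an explicit family of $2^{o(k)}$ maps $\mathcal D:\F^\Omega\to\F^\Omega$,
called decoders, with the following properties. Each symbol of $\mathcal D(y)$
depends on a fixed set of at most $q^3$ symbols of $y$, and can be computed in
time $2^{o(k)}$. If $y$ agrees with a codeword $f$ on at least $\tau\ell$
positions, then $\mathcal D(y)=f$ for some decoder $\mathcal D$.
\end{lemma}

\subsection{The hard instance}

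Let $\varphi$ be a 3-CNF formula on $Jk$ variables with the unique solution
$s=(s_1,\dots,s_J)$, where $s_i\in\{0,1\}^k$. For $0\le i\le J$ let
\[
  f^i=\Enc(s_1,\dots,s_i,0,\dots,0),\qquad
  \rho_i(y)=\frac1\ell\sum_{\alpha\in\Omega}[y_\alpha=f^i_\alpha],\qquad
  W_i=\gamma^{-2i}.
\]
Put $W=W_J$ and $z=1+\lceil k/\log q\rceil$. Then $W\le2^{k/10}$ and
$\tau^{z-1}\le2^{-k/8}$. For large $k$ it follows that
\begin{equation}\label{e:param}
  2^{-z}\le1-\gamma\qquad\text{and}\qquad 2zW\tau^{z-1}\le\gamma^2.
\end{equation}

\medskip\noindent\textbf{States.}
A \emph{claim} is either the symbol $\top$, which is always true, or a triple
$(j,\beta,b)\in\{0,\dots,J\}\times\Omega\times\F$. Such a triple has \emph{index}
$j$, and it is true if $f^j_\beta=b$.

A state consists of a word $y$ and a control register, both stored in binary
variables. The register has $O(\log k)$ bits. It holds an activity bit, a mode
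(\emph{guess} or \emph{audit}), a level $i\in\{0,\dots,J\}$, a claim $E$, a
pointer $\alpha\in\Omega$ and a coin $\xi\in\{0,1\}$. Its content is \emph{live}
if the activity bit is $1$, all fields are well formed, and $E$ is $\top$ or has
index at least $i$. In audit mode, the \emph{audited claim} $E^*$ is $E$ if
$\xi=0$ and $(i,\alpha,y_\alpha)$ if $\xi=1$. The intended value function is
\begin{equation}\label{e:value}
  V=\begin{cases}
    W_i\,[E]\,\rho_i(y)^z&\text{at live states in guess mode},\\
    \gamma\,[E^*]&\text{at live states in audit mode},\\
    0&\text{at all other states}.
  \end{cases}
\end{equation}

\medskip\noindent\textbf{Actions.}
The action \textsc{Quit} is always enabled. It has base reward $0$ and clears the
activity bit. Each of the actions below comes in one copy for every live register
content of the indicated kind, and its guard requires the register to have that
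content. Variables that are not mentioned keep their values.

\begin{enumerate}
\item \textsc{Restart} (audit mode). The base reward is $0$. The action sets the
mode to guess, the level to $0$, the claim to $E^*$ and the word to $0$.

\item \textsc{Audit}$(\mu)$ (guess mode), for $\mu\in\{0,1/\ell,\dots,1\}$ with
$\mu<\tau$. Put $\sigma=W_iz\mu^{z-1}$. The base reward is
$W_i\mu^z-\sigma(\mu+1)$. The action sets the mode to audit and draws the pointer
and the coin uniformly. Independently, it sets the activity bit to $1$ with
probability $2\sigma/\gamma^2$ and to $0$ otherwise. This probability is at most
$1$ by \eqref{e:param}.

\item \textsc{Extend}$(\mathcal D,\mu,g)$ (guess mode, $i<J$), for a decoder
$\mathcal D$, a number $\mu\in\{0,1/\ell,\dots,1\}$ and a block
$g\in\{0,1\}^k$. With $\tilde y=\mathcal D(y)$, the guard also requires that
\begin{enumerate}
\item $\tilde y=\Enc(u_1,\dots,u_i,0,\dots,0)$ for some blocks $u_1,\dots,u_i$;
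\item $\tilde y$ and $y$ agree on exactly $\mu\ell$ positions;
\item if $E=(i,\beta,b)$ has index $i$, then $\tilde y_\beta=b$.
\end{enumerate}
The base reward is $W_i\mu^z-\gamma W_{i+1}$. The level becomes $i+1$, and the word
becomes $y'=\tilde y+\Enc(0,\dots,0,g,0,\dots,0)$, with $g$ in block $i+1$. The
new claim $E'$ is $\top$ if $E$ has index $i$, and is $E$ otherwise.

\item \textsc{Finish}$(\mathcal D,\mu)$ (guess mode, $i=J$). The guard also
requires (a)--(c) and that $(u_1,\dots,u_J)$ satisfies $\varphi$. The base reward
is $W_J\mu^z$, and the activity bit is cleared.
\end{enumerate}

The definition of the actions uses $\varphi$ but not $s$.

\begin{lemma}\label{lem:value}
The optimal value function of this process is \eqref{e:value}.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:guard}. Clearly $0\le V\le W$, and all base rewards are at
most $W$. We first compute $Q=r_a+\gamma P^aV$ for each enabled action.

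\textsc{Quit} gives $Q=0\le V$. Since $f^0=0$ and $W_0=1$, \textsc{Restart} gives
$Q=\gamma[E^*]=V$.

After \textsc{Audit}$(\mu)$, the audited claim is true with probability
$([E]+\rho_i(y))/2$. Hence $\gamma P^aV=\sigma([E]+\rho_i(y))$, and
\[
  Q=W_i\Bigl(\mu^z+z\mu^{z-1}\bigl(\rho_i(y)-\mu+[E]-1\bigr)\Bigr).
\]
If $E$ is true, convexity of the $z$th power gives $Q\le W_i\rho_i(y)^z=V$, with
equality when $\mu=\rho_i(y)$. If $E$ is false, then $\rho_i(y)\le1$ gives
$Q\le W_i(1-z)\mu^z\le0$.

For an enabled \textsc{Extend} action, $y'=\Enc(u_1,\dots,u_i,g,0,\dots,0)$ and
\[
  Q=W_i\mu^z-\gamma W_{i+1}\bigl(1-[E']\,\rho_{i+1}(y')^z\bigr).
\]
Suppose that $y'=f^{i+1}$ and $E'$ is true. Then $\tilde y=f^i$, so
$\mu=\rho_i(y)$ by (b). The claim $E$ is true, either by (c) or because $E=E'$.
Thus $Q=W_i\mu^z=V$. In every other case,
$[E']\rho_{i+1}(y')^z\le2^{-z}\le1-\gamma$, because distinct codewords agree on at
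most half of the positions. Then $Q\le W_i-\gamma^2W_{i+1}=0\le V$.

If a \textsc{Finish} action is enabled, uniqueness of the solution gives
$\tilde y=f^J$. Then $\mu=\rho_J(y)$ by (b). The claim $E$ is $\top$ or has index
$J$, so it is true by (c). Hence $Q=V$.

It remains to find an enabled action with $Q=V$ at every state. Where $V=0$, use
\textsc{Quit}. At live audit states, use \textsc{Restart}. At a live guess state
with $E$ true, put $\mu=\rho_i(y)$. If $\mu<\tau$, use \textsc{Audit}$(\mu)$.
Otherwise Lemma~\ref{lem:code} provides a decoder with $\mathcal D(y)=f^i$. Use
\textsc{Extend}$(\mathcal D,\mu,s_{i+1})$ if $i<J$, and
\textsc{Finish}$(\mathcal D,\mu)$ if $i=J$.
\end{proof}

\begin{lemma}\label{lem:size}
The process is an fMDP with binary variables, and it has an exact basis that does
not depend on $s$. All scopes and parent sets have size $O(k)$. The tables can be
written down in time $2^{O(k)}$, and they satisfy $2^k\le L\le2^{153k}$ and
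$|R|\le L$.
\end{lemma}

\begin{proof}
The only random transitions are those of \textsc{Audit}. They draw their bits
independently, since $\ell$ is a power of two. Under any action, each new bit
depends on at most $q^3$ symbols of the word or on its own old value.

Next consider the guards. Condition (a) says that $\tilde y$ has degree less than
$|B|$ on every axis-parallel line, takes values in $\{0,1\}$ at the first $ik$ grid
points, and vanishes at the other grid points. Each of these conditions reads at
most $q$ symbols of $\tilde y$. Condition (c) reads one symbol of $\tilde y$, and
a clause of $\varphi$ reads three. Condition (b) is imposed by adding
\[
  \Bigl(\sum_{\alpha\in\Omega}[\tilde y_\alpha=y_\alpha]-\mu\ell\Bigr)^2
\]
to the guard and expanding the square. Thus each guard is a sum of $k^{O(1)}$
terms, each depending on $O(q^4\log q)=o(k)$ bits, and its values are at most
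$k^{O(1)}$. It follows that $|R|\le k^{O(1)}W\le2^k$. The number of actions is at
least $2^k$ and at most $2^{k+o(k)}$, and each has a description of length
$2^{o(k)}$.

As the basis, take the indicator functions of all assignments to the register and
any $z$ positions of the word. Expanding the power in \eqref{e:value} shows that
$V$ lies in their span. There are at most $k^{O(1)}(\ell q)^z$ such functions, each
with a table of length $k^{O(1)}q^z$. Since $\ell=q^{150}$ and $q^z\le q^22^k$,
their total length is at most $k^{O(1)}2^{152k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a uniquely satisfiable formula on $\nu$ variables, choose the least $k$ with
$Jk\ge\nu$. For large $\nu$ we have $Jk\le2\nu$. Pad the formula to $Jk$ variables,
forcing the new ones to be zero, and build the instance above in time
$2^{O(k)}=2^{o(\nu)}$.

Let $\beta$ be the $t$th grid point. Take as $\bx_s$ a live guess state with level
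$0$, word $0$ and claim $(J,\beta,1)$. By Lemma~\ref{lem:value}, $\bv^*(\bx_s)$ is
the $t$th bit of $s$. By Lemma~\ref{lem:size}, all promises of $\EB(\gamma)$ hold.
Therefore $O(\nu\log\nu)$ calls to an algorithm for this problem recover $s$ with
probability at least $2/3$.

For large $k$ we have $k^2/\log(1/\gamma)\le21Jk\le42\nu$, and so
\[
  L^{c\log L/\log(1/\gamma)}\le2^{153^2\cdot42\,c\nu}\le2^{10^6c\nu}.
\]
For $c=c_0/(2\cdot10^6)$, an algorithm with the stated running time would
contradict (U).
\end{proof}

\subsection{Restricted classes}

The construction above uses growing scopes and parent sets that depend on the
action. If the domains $X_i$ are allowed to grow, either feature can be removed.

\begin{theorem}\label{thm:pairwise}
Assume rETH. There is $c>0$ such that, for every rational $\gamma\in(0,1)$, there
are infinitely many $m$ for which no algorithm solves the instances of
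$\EB(\gamma)$ with $m$ variables and unrestricted domains in time
\[
  O\bigl(L^{c\log m/\log(4/\gamma)}\bigr).
\]
This holds even if the basis functions have scopes of size two, the reward terms
have scopes of size at most six, and $|\Gamma_i^a|\le1$ for all $i$ and $a$.
\end{theorem}

In particular, under rETH this class has no polynomial-time algorithm. The
exponent matches that of Theorem~\ref{thm:upper} up to a constant factor, and this
factor does not depend on $\gamma$ when $\gamma\le1/2$.

\begin{theorem}\label{thm:decoupled}
Assume rETH. For every rational $\gamma\in(0,1)$, no algorithm solves
$\EB(\gamma)$ in time $L^{o(\log L/\log\log L)}$. This holds even if
$\Gamma_i^a=\{i\}$ for all $i$ and $a$, the reward terms have scopes of size at
most three, and the domains have size $O(\log L)$. The scopes of the basis
functions are allowed to grow.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:restricted}.

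\section{Related work}\label{s:related}

\subsection{Algorithms}

Guestrin, Koller, Parr and Venkataraman \cite{GKPV03} solve fMDPs approximately by
linear programming and variable elimination. Deng, Devic and Juba \cite{DDJ22}
give a polynomial-time learning algorithm for an exact local basis, again assuming
that variable elimination is efficient. They motivate the need for an extra
assumption by the hardness result of \cite{KLLM22}, which is about general
features. Our results show that, under rETH, an extra assumption is needed within
the factored model itself, even when the model is known and the discount is fixed.

The ingredients of Algorithm~\ref{alg} are known. Sparse sampling is due to
Kearns, Mansour and Ng \cite{KMN02}. Winnicki, Lubars, Livesay and Srikant
\cite{WLLS21} and Carvalho, Santos and Melo \cite{CSM23} use several Bellman
backups to offset an expansive projection. Subtracting the current estimate is
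reward shaping \cite{NHR99}, used here for variance reduction in the spirit of
\cite{SWWY18}.

Sparse sampling alone solves $\EB(\gamma)$ in time $L^{O(\log L/\log(1/\gamma))}$
without looking at the basis. Thus, by Theorem~\ref{thm:main} and under rETH, an
exact basis saves at most a constant factor in the worst-case exponent at this
accuracy. Its benefit in Theorem~\ref{thm:upper} is that exponentially higher
accuracy costs little more.

\subsection{Lower bounds}

Classical hardness results for succinctly described MDPs, such as those of
Mundhenk, Goldsmith, Lusena and Allender \cite{MGLA00}, make no promise about the
value function. For exact features, Weisz, Amortila and Szepesv\'ari \cite{WAS21}
prove an exponential query lower bound with exponentially many actions. Weisz,
Szepesv\'ari and Gy\"orgy \cite{WSG22} reduce the number of actions to a
polynomial for finite horizons. They note that their construction does not
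directly apply to discounted problems.

The closest results are the computational lower bounds of Kane, Liu, Lovett and
Mahajan \cite{KLLM22}, and of the same authors with Szepesv\'ari and Weisz
\cite{KLLMSW23}. Under rETH, the latter is exponential in the fourth root of the
smaller of the dimension and the horizon, up to logarithmic factors. These bounds
use only two or three actions. On the other hand, they need a growing horizon, and
they impose neither local scopes nor a product state space.

We borrow several ideas from this line of work. Nearly orthogonal features with
geometrically scaled values appear in \cite{WAS21}, and Wang, Wang and Kakade
\cite{WWK21} implement the scaling by termination probabilities. Values that are
polynomials in the distance to a hidden string appear in \cite{KLLM22,WSG22}, and
\cite{KLLM22} reduces from unique satisfiability. Reductions of size about
$2^{\sqrt\nu}$ are a familiar route to quasi-polynomial lower bounds \cite{AIM14}.
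The vector-valued Hadamard code in the proof of Theorem~\ref{thm:pairwise} was used
for parameterized hardness by Lin \cite{Lin21}. The step that we believe to be new
is the use of local list decoding together with tangents to satisfy the Bellman
equation exactly at every state of a product space.

\section{Conclusions}\label{s:conc}

Under rETH, the projection error in the guarantee of FVI cannot be replaced by any
multiple of the best approximation error while keeping polynomial running time.
This is so for every fixed rational discount factor in $(0,1)$. The replacement
becomes possible with lookahead of depth $O(\log L/\log(1/\gamma))$, and under the
same hypothesis this depth is, up to a constant factor, the best exponent that any
algorithm can achieve.

All our instances have a growing number of actions, and each family has growing
scopes or growing domains. We have not determined the complexity at a fixed
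discount when scopes and domains are both bounded by constants. For parent sets
that do not depend on the action, a factor $\log\log L$ remains between our two
exponents.

\appendix

\section{Proofs}

\subsection{The proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix an iteration $t$, condition on the earlier ones, and put $U=\bv^*-V_t$. The
Bellman equation for $\bv^*$ becomes
\begin{equation}\label{e:shaped}
  U(\bx)=\max_a\bigl(R_t(\bx,a)+\gamma P^aU(\bx)\bigr).
\end{equation}
Let $\eta=(1-\gamma)/(4\Lambda)$. By Hoeffding's inequality, the samples drawn for
one action in one call satisfy
\begin{equation}\label{e:hoeffding}
  \Bigl|\frac1N\sum_{i=1}^NU(\bx_{a,i})-P^aU(\bx)\Bigr|\le\eta\maxnorm U
\end{equation}
except with probability $2e^{-N\eta^2/2}\le2e^{-(1-\gamma)^2L^2/32}$. The whole run
draws $L^{O(D)}$ such batches, and $D=O(\log L)$ for fixed $\gamma$. For large $L$,
all batches therefore satisfy \eqref{e:hoeffding} with probability at least $0.9$.
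Assume that they do.

Let $e_j$ be the largest error $|U_j(\bx)-U(\bx)|$ among the calls to $U_j$ in
iteration $t$. Then $e_0\le\maxnorm U$. By \eqref{e:shaped} and
\eqref{e:hoeffding}, $e_j\le\gamma e_{j-1}+\gamma\eta\maxnorm U$. Hence
\[
  e_D\le\Bigl(\gamma^D+\frac{\eta}{1-\gamma}\Bigr)\maxnorm U\le\frac{\maxnorm U}{2\Lambda}.
\]
Since $\mathcal IV_t=V_t$, we have
\[
  \bv^*-V_{t+1}=(\bv^*-\mathcal I\bv^*)+\mathcal I(U-U_D).
\]
The operator $\mathcal I$ fixes every $H\bw$, so the first term has norm at most
$(1+\Lambda)\Delta\le2\Lambda\Delta$. By Lemma~\ref{lem:interp},
\[
  \maxnorm{\bv^*-V_{t+1}}\le2\Lambda\Delta+\tfrac12\maxnorm{\bv^*-V_t}.
\]
As $\maxnorm{\bv^*}\le2^L/(1-\gamma)$ and $\epsilon\ge2^{-L}$, the error after $3L$
iterations is at most $4\Lambda\Delta+\epsilon$.

For the running time, store $V_t$ as one table for each scope $C_j$. Then
$P^aV_t(\bx)$ is a sum, over the table entries, of the entry times a product of
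transition probabilities. It is computed exactly with polynomially many
operations. The recursion has depth $D$ and branching at most $|A|N\le L^7$.

Let $\Pi$ be the product of all denominators in the input, including that of
$\gamma$. One iteration multiplies a common denominator of the tables by at most
$(\Pi N)^{D+1}$, and adds polynomially many bits to the magnitude of their
entries. So all numbers have polynomial length. Rational distributions are sampled
by rejection, with a cutoff that fails with exponentially small probability. The
total time is $L^{7D+O(1)}$, and the two bounds on the exponent follow from the two
bounds on $\Lambda$. \qed

\subsection{The proof of Lemma~\ref{lem:code}}\label{app:code}

A decoder is specified by a point $\beta\in\Omega$, a value $b\in\F$ and directions
$\omega_1,\dots,\omega_q\in\Omega$. There are $q\ell^{q+1}=2^{o(k)}$ choices. It
works in two stages.

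\medskip\noindent\textbf{First stage.}
For $\alpha\ne\beta$, list the polynomials of degree at most $d$ on the line
through $\alpha$ and $\beta$ that agree with $y$ on at least $\tau q/2$ points of
that line. If exactly one of them has value $b$ at $\beta$, let $\bar y_\alpha$ be
its value at $\alpha$. In all other cases, including $\alpha=\beta$, let
$\bar y_\alpha=0$.

Every list has fewer than $4/\tau$ members. Indeed, if it had
$n=\lceil4/\tau\rceil\le5q^{1/8}$ members, their sets of agreement with $y$ would
cover at least
\[
  \frac{n\tau q}{2}-\binom n2d\ge2q-13\sqrt q>q
\]
points of the line.

Suppose that $y$ agrees with the codeword $f$ on at least $\tau\ell$ positions.
Choose $\alpha$ and $\beta$ independently and uniformly, and put $b=f_\beta$. The
points $\beta+\lambda(\alpha-\beta)$, $\lambda\in\F$, are uniform and pairwise
independent. By Chebyshev's inequality, the restriction of $f$ is missing from the
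list with probability at most $4/(\tau q)$. Given the line, the list is determined
and $\beta$ is uniform on the line. So some other member of the list agrees with
$f$ at $\beta$ with probability at most $4d/(\tau q)$. Allowing also for
$\alpha=\beta$, we obtain
\[
  \Pr(\bar y_\alpha\ne f_\alpha)\le\frac1\ell+\frac{4(d+1)}{\tau q}\le\frac1{20}.
\]
Fix $\beta$ for which $\bar y$ differs from $f$ in at most $\ell/20$ positions.

\medskip\noindent\textbf{Second stage.}
For each $\alpha$ and each $j\le q$, find a polynomial of degree at most $d$
nearest in Hamming distance to $\lambda\mapsto\bar y_{\alpha+\lambda\omega_j}$,
and record its value at $\lambda=0$. Let $\mathcal D(y)_\alpha$ be the most
frequent recorded value. Ties are broken by a fixed rule.

Choose the directions independently and uniformly. For $\lambda\ne0$, the point
$\alpha+\lambda\omega_j$ is uniform. The expected number of $\lambda$ at which
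$\bar y$ and $f$ differ is therefore at most $1+q/20\le q/12$. With probability at
least $3/4$ this number is below $q/3$. The recorded value is then $f_\alpha$,
because distinct polynomials of degree at most $d$ differ at more than $2q/3$
points. Hoeffding's inequality gives
\[
  \Pr\bigl(\mathcal D(y)_\alpha\ne f_\alpha\bigr)\le e^{-q/8}<1/\ell.
\]
So some choice of directions is correct for all $\alpha$ at once.

Each output symbol reads at most $q^2$ symbols of $\bar y$, and each of those reads
at most $q$ symbols of $y$. The positions read do not depend on $y$. Both stages
can be carried out by trying all $q^{d+1}=2^{o(k)}$ univariate polynomials. \qed

\subsection{The proofs of Theorems~\ref{thm:pairwise} and~\ref{thm:decoupled}}
\label{app:restricted}

Both proofs use one construction. The $m$ variables take values in
$\Sigma\cup\{\bot\}$, where $\Sigma$ is a finite alphabet. There is a hidden word
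$f\in\Sigma^m$, and $\agr(\bx)$ is the number of positions at which $\bx$ agrees
with $f$. Fix $2\le z\le m$. For an integer $b$ with $z\le b\le m$, we use two
kinds of objects.
\begin{itemize}
\item A \emph{$b$-move} is a map $\Psi$ on states that changes only a fixed set of
$\kappa\ge1$ variables, where $(b/(b+\kappa))^{z-1}\le\gamma$. It
\emph{succeeds} at $\bx$ if $\agr(\Psi\bx)=b+\kappa$.
\item A \emph{$b$-test} is a guard $\Phi$ such that $\Phi(\bx)=0$ implies
$\agr(\bx)\ge b$. It \emph{succeeds} at $\bx$ if $\Phi(\bx)=0$.
\end{itemize}

\begin{lemma}\label{lem:moves}
Suppose that a list of moves and tests is given such that, whenever
$\agr(\bx)=b\ge z$, some $b$-move or $b$-test succeeds at $\bx$. From the list one
can construct an fMDP with
\[
  \bv^*(\bx)=\binom{\agr(\bx)}{z}.
\]
It has one action for each item of the list and one further action. Its parent
sets are those of the moves, and its reward scopes are those of the tests.
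\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:guard} with $V=\binom{\agr}{z}$ and $W=\binom mz$. The
further action has reward $0$ and sets all variables to $\bot$. It gives equality
when $\agr(\bx)<z$. The action for a $b$-test has the test as its guard, has base
reward $\binom bz$, and sets all variables to $\bot$. When enabled it satisfies
$Q\le V$, with equality if $\agr(\bx)=b$.

For a $b$-move and $j\ge z-1$, put
\[
  \psi(j)=\binom j{z-1}\Big/\binom{j+\kappa}{z-1}=\prod_{i=0}^{z-2}\frac{j-i}{j+\kappa-i}.
\]
This is strictly increasing in $j$, and $\psi(b)\le(b/(b+\kappa))^{z-1}\le\gamma$.
Bisection finds a rational $\lambda\in[0,1]$ with $O(z\log m)$ bits such that
$\theta:=\gamma\lambda^z$ lies in $[\psi(b-1),\psi(b)]$. Let
\[
  G(j)=\binom jz-\theta\binom{j+\kappa}{z}.
\]
The difference $G(j+1)-G(j)=\binom j{z-1}-\theta\binom{j+\kappa}{z-1}$ is
nonpositive for $j<b$ and nonnegative for $j\ge b$. So $b$ minimizes $G$ over the
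nonnegative integers.

The action for this move is always enabled and has reward $G(b)$. It applies
$\Psi$ and then replaces each variable by $\bot$, independently, with probability
$1-\lambda$. At a state with $\agr(\bx)=j$,
\[
  Q=G(b)+\theta\binom{\agr(\Psi\bx)}{z}\le G(j)+\theta\binom{j+\kappa}{z}=\binom jz.
\]
Equality holds if $j=b$ and the move succeeds.
\end{proof}

In both applications, the basis consists of the indicator functions of all
assignments of symbols from $\Sigma$ to any $z$ variables. It is exact and does not
depend on $f$. If the starting state has symbols from $\Sigma$ in exactly $z$
positions, its value is $1$ when all of them are correct and $0$ otherwise. The
rewards will be at most $\binom mz$ times a polynomial in $m$ and $\nu$, which is
less than $L$ for large $\nu$. As before, $\varphi$ is a uniquely satisfiable
formula on $\nu$ variables, padded as needed.

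\begin{proof}[Proof of Theorem~\ref{thm:pairwise}]
Let $p$ be the power of two with $2/\gamma\le p<4/\gamma$, and let $J$ be a large
constant. Put $z=2$ and $\Sigma=\F_p^k$, where $k=\lceil\nu/(J\log p)\rceil$. Write
the solution as $(s_1,\dots,s_J)\in\Sigma^J$. The $m=p^J$ variables $x_\alpha$ are
indexed by $\alpha\in\F_p^J$, and the hidden word is $f_\alpha=\sum_i\alpha_is_i$.
For every set $S$ of $b\ge2$ positions we list some $b$-moves or a $b$-test. One of
them will succeed at any state whose set of correct positions is $S$.

Suppose first that $b\le m/p$. For a uniformly random nonzero direction $u$, the
expected number of pairs of points of $S$ on a common line of direction $u$ is
$\binom b2\frac{p-1}{m-1}\le b/2$. Hence, for some $u$, at least $b/2$ such lines
meet $S$. Fix this $u$, and let $S'$ be the union of these lines. Then
$|S'|\ge pb/2\ge b/\gamma$. Write each $\beta\in S'\setminus S$ in one fixed way as
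$\alpha+\lambda u$ with $\alpha\in S$. For every $g\in\Sigma$, list the move that
writes $x_\alpha+\lambda g$ into each such position $\beta$, or writes $\bot$ if
$x_\alpha=\bot$. It is a $b$-move with $\kappa=|S'|-b$, and every variable has one
parent. The move with $g=f_u$ succeeds.

Suppose next that $b>m/p$. For every $\alpha\ne0$, one of the $m/p$ lines of
direction $\alpha$ contains two points $\beta$ and $\beta+\lambda\alpha$ of $S$.
Fix such a pair and put $\tilde x_\alpha=(x_{\beta+\lambda\alpha}-x_\beta)/\lambda$,
reading $\bot$ as $0$ in this formula. Put $\tilde x_0=0$. The test imposes the
following conditions:
\begin{itemize}
\item $\tilde x_{\alpha+\lambda\alpha'}=\tilde x_\alpha+\lambda\tilde x_{\alpha'}$
for all $\alpha,\alpha'$ and $\lambda$;
\item the values of $\tilde x$ at the $J$ unit vectors satisfy every clause of
$\varphi$;
\item $x_\alpha=\tilde x_\alpha$ for all $\alpha\in S$.
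\end{itemize}
Each single condition reads at most six variables. If all of them hold, then
$\tilde x=f$ and $\agr(\bx)\ge b$. They do all hold if $\bx$ is correct on $S$.

Lemma~\ref{lem:moves} now gives an instance with
$L=O(|\Sigma|^8)=O(2^{8\nu/J})$, where the constants depend on $m$ and $\gamma$.
Take the starting state with $0$ at position $0$, a symbol $g$ at the $i$th unit
vector, and $\bot$ elsewhere. Its value is $[g=s_i]$. Since
$\log m/\log(4/\gamma)\le J$, running the supposed algorithm for all $i$ and $g$,
with repetitions to reduce the error, finds the solution in time
$2^{8c\nu+O(\nu/J)}$. For $c=c_0/16$ this contradicts (U) for every sufficiently
large $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoupled}]
Let $z$ be the least integer with $z^2\lceil\log z\rceil\ge\nu$. Put $m=z^2$ and
$\Sigma=\{0,1\}^{\lceil\log z\rceil}$, and let $f\in\Sigma^m$ be the solution
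itself. Put $\kappa=\lceil2z\ln(1/\gamma)\rceil$, which is at most $m-z$ for large
$\nu$.

For $z\le b\le m-\kappa$, list all maps that write prescribed symbols into a
prescribed set of $\kappa$ positions. They are $b$-moves, because
\[
  \Bigl(\frac b{b+\kappa}\Bigr)^{z-1}\le\Bigl(1-\frac\kappa m\Bigr)^{z-1}\le e^{-\kappa/(2z)}\le\gamma.
\]
If $\agr(\bx)=b$, a move that corrects $\kappa$ wrong positions succeeds.

For $b>m-\kappa$, list one test for each choice of $m-b$ positions and of symbols
for them. It requires that, after these symbols are substituted, the word contains
no $\bot$ and satisfies every clause of $\varphi$. This is a $b$-test with scopes
of size at most three. If $\agr(\bx)=b$, the test that corrects all wrong positions
succeeds.

In the fMDP of Lemma~\ref{lem:moves}, each variable depends only on its own old
value. The number of actions and the total length of the basis tables are
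$2^{O(z\log z)}$, and there are at least $z^z$ basis functions. Thus
$\log L=\Theta(z\log z)$, the domains have size $O(\log L)$, and
\[
  \frac{(\log L)^2}{\log\log L}=O(z^2\log z)=O(\nu).
\]
Split the variables into $z$ groups of size $z$. For each group, use all
$|\Sigma|^z=2^{o(\nu)}$ assignments to that group as starting states, with $\bot$
elsewhere. Their values reveal $f$. An algorithm with running time
$L^{o(\log L/\log\log L)}$ would therefore find the solution in time $2^{o(\nu)}$,
contradicting (U).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIM14}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz.
\newblock AM with multiple Merlins.
\newblock In {\em CCC}, 2014.

\bibitem{BDG00}
C.~Boutilier, R.~Dearden, and M.~Goldszmidt.
\newblock Stochastic dynamic programming with factored representations.
\newblock {\em Artificial Intelligence}, 121:49--107, 2000.

\bibitem{CIKP08}
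C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi.
\newblock The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs.
\newblock {\em Journal of Computer and System Sciences}, 74(3):386--393, 2008.

\bibitem{CSM23}
D.~S. Carvalho, P.~A. Santos, and F.~S. Melo.
\newblock Multi-Bellman operator for convergence of $Q$-learning with linear function approximation.
\newblock arXiv:2309.16819, 2023.

\bibitem{DHMTW14}
H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman, and M.~Wahl\'en.
\newblock Exponential time complexity of the permanent and the Tutte polynomial.
\newblock {\em ACM Transactions on Algorithms}, 10(4), 2014.

\bibitem{DDJ22}
Z.~Deng, S.~Devic, and B.~Juba.
\newblock Polynomial time reinforcement learning in factored state MDPs with linear value functions.
\newblock In {\em AISTATS}, 2022. arXiv:2107.05187.

\bibitem{GKPV03}
C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman.
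\newblock Efficient solution algorithms for factored MDPs.
\newblock {\em Journal of Artificial Intelligence Research}, 19:399--468, 2003.

\bibitem{KLLM22}
D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan.
\newblock Computational-statistical gap in reinforcement learning.
\newblock In {\em COLT}, 2022.

\bibitem{KLLMSW23}
D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, Cs.~Szepesv\'ari, and G.~Weisz.
\newblock Exponential hardness of reinforcement learning with linear function approximation.
\newblock In {\em COLT}, 2023. arXiv:2302.12940.

\bibitem{KMN02}
M.~Kearns, Y.~Mansour, and A.~Y. Ng.
\newblock A sparse sampling algorithm for near-optimal planning in large Markov decision processes.
\newblock {\em Machine Learning}, 49:193--208, 2002.

\bibitem{Lin21}
B.~Lin.
\newblock Constant approximating $k$-clique is W[1]-hard.
\newblock In {\em STOC}, 2021.

\bibitem{MGLA00}
M.~Mundhenk, J.~Goldsmith, C.~Lusena, and E.~Allender.
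\newblock Complexity of finite-horizon Markov decision process problems.
\newblock {\em Journal of the ACM}, 47(4):681--720, 2000.

\bibitem{NHR99}
A.~Y. Ng, D.~Harada, and S.~Russell.
\newblock Policy invariance under reward transformations: Theory and application to reward shaping.
\newblock In {\em ICML}, 1999.

\bibitem{SWWY18}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye.
\newblock Variance reduced value iteration and faster algorithms for solving Markov decision processes.
\newblock In {\em SODA}, 2018.

\bibitem{STV01}
M.~Sudan, L.~Trevisan, and S.~Vadhan.
\newblock Pseudorandom generators without the XOR lemma.
\newblock {\em Journal of Computer and System Sciences}, 62(2):236--266, 2001.

\bibitem{SL08}
I.~Szita and A.~L\H{o}rincz.
\newblock Factored value iteration converges.
\newblock arXiv:0801.2069, 2008.

\bibitem{WWK21}
Y.~Wang, R.~Wang, and S.~M. Kakade.
\newblock An exponential lower bound for linearly realizable MDPs with constant suboptimality gap.
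\newblock In {\em NeurIPS}, 2021.

\bibitem{WAS21}
G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari.
\newblock Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions.
\newblock In {\em ALT}, 2021. arXiv:2010.01374.

\bibitem{WSG22}
G.~Weisz, Cs.~Szepesv\'ari, and A.~Gy\"orgy.
\newblock TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions.
\newblock In {\em ALT}, 2022. arXiv:2110.02195.

\bibitem{WLLS21}
A.~Winnicki, J.~Lubars, M.~Livesay, and R.~Srikant.
\newblock The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation.
\newblock arXiv:2109.13419, 2021.

\end{thebibliography}

\end{document}
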